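# With Enough Assets, Follow-the-Regularized-Leader Pays the Square of the Gradient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection with $d$ assets and $T$ rounds, follow-the-regularized-leader (FTRL) with the log barrier has regret $O(G^2d\ln T)$ if the gradients are bounded by $G$, and $O((k+d)\ln T)$ if only $k$ different return vectors occur. We determine how far these guarantees can be improved. The first is tight whenever $2\sqrt d\le G\le 2^{d/10}$ and $T$ is at least a fixed power of $G$. The lower bound holds for every convex regularizer that is fixed in advance, so all these algorithms are worse than Online Newton Step by a factor of order $G$. For returns in $[1/G,1]$, many assets and long horizons, we also find the leading constant: the best regularizer pays $G^2$ times the regret bound of the universal portfolio. With $o(\ln G)$ assets, the dependence on $G$ drops to $G^{o(1)}$. Finally, for $k$ return vectors and a log barrier of weight $\lambda$, the worst-case coefficient of $\ln T$ is exactly $(k-1)/2+\lambda(d-1)$ for all $k,d\ge2$.

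## 1. Introduction

In online portfolio selection (Cover, 1991), a learner repeatedly divides its capital over $d\ge 2$ assets. In round $t=1,\dots,T$ it picks $w_t$ from the probability simplex $\mathcal W$, observes a nonzero return vector $x_t\in\mathbb R^d_+$, and suffers the loss $f_t(w_t)$, where $f_t(w)=-\ln\langle w,x_t\rangle$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$
The universal portfolio guarantees $\frac{d-1}2\ln T+O(1)$ on every sequence (Cover and Ordentlich, 1996). The much faster Online Newton Step guarantees $O(Gd\ln T)$ when all gradients have Euclidean norm at most $G$ (Agarwal et al., 2006; Hazan et al., 2007).

We study the FTRL algorithm
$$w_{t+1}\in\arg\min_{w\in\mathcal W}\phi_t(w),\qquad \phi_t(w)=\sum_{s=1}^tf_s(w)+\Psi(w).\tag{1}$$
By a *convex regularizer* we mean any convex, lower semicontinuous $\Psi:\mathcal W\to[0,\infty]$ with minimum $0$. It may depend on $d$, $G$ and $T$, but it is the same in all rounds. Ties may be broken arbitrarily. The main example is the *log barrier* $\Psi(w)=-\lambda\sum_i\ln(dw_i)$ with weight $\lambda>0$.

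For the log barrier, Agarwal and Hazan (2005) proved a logarithmic regret bound with a factor $G^2$. Van Erven et al. (2020) derived the bound $O(G^2d\ln T)$ from local norms. They also obtained $O((k+d)\ln T)$ for markets with $k$ different return vectors, and asked whether the regret is always $O(d\ln T)$. Zimmert et al. (2022) refuted this with a lower bound that is exponential in $d$ at long horizons. The rate $O(d\ln T)$ does hold in expectation for i.i.d. returns (Asadollahi and Ostrovskii, 2026). Adding a data-dependent volumetric barrier gives $O(d\ln(T+d))$ on all sequences (Jézéquel et al., 2022).

These results do not say whether the factor $G^2$ could be reduced to $G$, or whether the regret must grow linearly in $k$ when there are few assets. We answer both questions, as summarized in Table 1. Throughout, $c,C>0$ denote absolute constants.

**Table 1:** Worst-case regret of log-barrier FTRL with fixed $\lambda$, divided by $\ln T$

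| Market | Regret$/\ln T$ | Conditions | Lower bound for every convex regularizer |
|---|---|---|---|
| $\Vert\nabla f_t\Vert_2\le G$ | $\Theta(G^2d)$ | $2\sqrt d\le G\le2^{d/10}$, $T\ge G^C$ | Yes |
| $x_t\in[1/G,1]^d$ | $(1+o(1))(G^2/2+\lambda)(d-1)$ | $T\to\infty$, then $d/\ln(2G)\to\infty$ | Yes, without the $\lambda$ term |
| $k$ return vectors | $(k-1)/2+\lambda(d-1)$ | $k\ge2$, $T\to\infty$, supremum over markets | Not claimed |
| $x_t\in[1/G,1]^d$ | $\Theta(\frac{\ln G}d)^{d-1}$ | $G\ge2^d$, $T\ge G^C$, $\lambda=1$ | Yes |

**Theorem 1** *Let $2\sqrt d\le G\le2^{d/10}$ and $T\ge G^C$. For every convex regularizer there is a sequence of returns, with $\|\nabla f_t(w)\|_2\le G$ for all $t$ and all $w\in\mathcal W$, on which*
$$\mathrm{Regret}_T\ge c\,G^2d\ln T.$$

The restriction $G\ge2\sqrt d$ is mild, because every gradient at the uniform portfolio has norm at least $\sqrt d$. For bounded returns we can also identify the constant.

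**Theorem 2** *Fix $G>1$ and $d$, and consider returns $x_t\in[1/G,1]^d$.*

*(a) The log barrier with fixed $\lambda>0$ has $\mathrm{Regret}_T\le(G^2/2+\lambda)(d-1)\ln T+O(1)$.*

*(b) For each $\eta\in(0,1)$ there is a $C_\eta$ with the following property. If $d\ge C_\eta\ln(2G)$ and $T\ge T_0(G,d,\eta)$, then every convex regularizer has, on some sequence,*
$$\mathrm{Regret}_T\ge(1-\eta)\frac{G^2}2(d-1)\ln T.$$
*For the log barrier, $G^2/2$ may be replaced by $G^2/2+\lambda$, with $T_0$ depending also on $\lambda$.*

**Theorem 3** *Fix $k,d\ge2$ and $\lambda>0$. On every sequence with at most $k$ different return vectors, the log barrier has*
$$\mathrm{Regret}_T\le\Big(\frac{k-1}2+\lambda(d-1)\Big)\ln T+O(1).$$
*Conversely, for every $\eta>0$ there is a set of $k$ vectors such that, for all large $T$, some sequence from this set gives regret at least $\big(\frac{k-1}2+\lambda(d-1)-\eta\big)\ln T$.*

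So even with two assets, FTRL can pay as much as it costs to code $k$ unrelated symbols. The dependence on $G$ behaves differently: it becomes $G^{o(1)}$ when $d=o(\ln G)$. Hence Theorems 1 and 2 do need of order $\ln G$ assets.

**Theorem 4** *Let $G\ge2^d$ and $T\ge G^C$, and consider returns in $[1/G,1]^d$. The worst-case regret is at least $(c\ln G/d)^{d-1}\ln T$ for every convex regularizer, and at most $(C\ln G/d)^{d-1}\ln T$ for the log barrier with $\lambda=1$.*

We build on two ideas of Zimmert et al. (2022). One is to bound the regret from below by the algorithm's instability. The other is to move the iterate between target portfolios using nearly uninformative returns. We develop a form of this method that applies to all convex regularizers and loses no constant factor. We then construct markets on which it meets the upper bounds. Those upper bounds refine the arguments of Van Erven et al. (2020).

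## 2. Technical Discussion

Write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Multiplying $x_t$ by a positive number changes neither the iterates nor the regret. General regularizers will only be run on strictly positive returns, so all losses are finite.

### 2.1. Regret, Instability and Local Norms

Let $\delta_t=\phi_t(w_t)-\phi_t(w_{t+1})\ge0$. Summing $f_t(w_t)=\phi_t(w_t)-\phi_{t-1}(w_t)$ gives
$$\mathrm{Regret}_T=\sum_{t=1}^T\delta_t+\phi_T(w_{T+1})-\min_w\sum_{t=1}^Tf_t(w)\ \ge\ \sum_{t=1}^T\delta_t+\Psi(w_{T+1}).\tag{2}$$
For the log barrier, define the local norm $\nu_t$ of the gradient by
$$\nu_t^2=\max_{0\ne h\perp\mathbf 1}\frac{\langle h,\nabla f_t(w_t)\rangle^2}{h^\top\nabla^2\phi_t(w_t)h}.$$
Since $\nabla^2f_t=\nabla f_t\nabla f_t^\top$, we have $\nu_t\le1$.

**Lemma 5** *For the log barrier there is a constant $C_\lambda$ such that*
$$\mathrm{Regret}_T\le\sum_{t=1}^T\delta_t+\lambda(d-1)\ln(T+1)+1\qquad\text{and}\qquad\delta_t\le\tfrac12\nu_t^2+C_\lambda\nu_t^3.$$

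**Proof** Mix the best portfolio with the uniform one, giving the latter weight $1/(T+1)$. This raises the cumulative loss by at most $1$. The mixture has $dw_i\ge1/(T+1)$ for all $i$, and $dw_i\ge1$ for at least one $i$. Use it to bound $\phi_T(w_{T+1})$ in (2) to get the first claim.

For $w\in\mathcal W$ put $r_s=\langle w,x_s\rangle/\langle w_t,x_s\rangle$ and $r_i'=w_i/w_{t,i}$. First-order optimality of $w_t$ says that
$$\sum_{s<t}r_s+\lambda\sum_ir_i'=t-1+\lambda d.\tag{3}$$
With $\psi(r)=r-1-\ln r\ge0$, it follows that
$$\phi_t(w_t)-\phi_t(w)=\ln r_t-\sum_{s<t}\psi(r_s)-\lambda\sum_i\psi(r_i').$$
As $r_t\le\max_ir_i'$, we get $\delta_t\le\max_{r>0}\{\ln r-\lambda\psi(r)\}<\infty$. This proves the second claim when $\nu_t>\sqrt\mu/2$, where $\mu=\min\{1,\lambda\}$.

Otherwise, note that $\phi_t/\mu$ is self-concordant with Newton decrement $\nu=\nu_t/\sqrt\mu\le1/2$ at $w_t$. At a point with decrement $\nu<1$, a self-concordant function exceeds its minimum by at most $-\nu-\ln(1-\nu)$ (Nesterov, 2004, Theorem 4.1.13). For $\nu\le1/2$ this is at most $\nu^2/2+\nu^3$. ∎

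We also use the determinant argument of Hazan et al. (2007, Lemma 11). If $y_1,\dots,y_n\in\mathbb R^p$ satisfy $\|y_t\|_2^2\le p$, then
$$\sum_{t=1}^ny_t^\top\Big(\lambda I+\sum_{s\le t}y_sy_s^\top\Big)^{-1}y_t\le p\ln(1+n/\lambda).\tag{4}$$
Indeed, each term is at most the increase in the log-determinant, and the final matrix has mean eigenvalue at most $\lambda+n$.

### 2.2. A General Lower Bound via Steering

A past loss can be strongly curved at one portfolio and almost linear at another. If the iterate can be moved cheaply, each return vector can be presented at a place where the others contribute little curvature.

A *design* is a list of triples $(x^j,u^j,h^j)$, $j=1,\dots,K$, with repetitions allowed. Here $x^j\in(0,1]^d$ is a *probe*, $u^j\in\mathcal W$ is its *target*, and $h^j$ is a difference of two unit vectors. The *value* of the design is
$$\rho=\sum_{j=1}^K\frac{a_j^2}{S_j}\le K,\qquad\text{where}\quad a_j=\frac{\langle h^j,x^j\rangle}{\langle u^j,x^j\rangle},\quad S_j=\sum_{i=1}^K\frac{\langle h^j,x^i\rangle^2}{\langle u^j,x^i\rangle^2}.$$

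**Lemma 6** *Let $M\ge\max\{100,d,K\}$ be an integer such that $u^j_l\ge1/M$ and $|\langle h^j,x^j\rangle|\ge1/M$ for all $j,l$. For every $T\ge2$ and every convex regularizer, there is a sequence of probes and vectors in $[1-\frac1M,1+\frac1M]^d$ on which*
$$\mathrm{Regret}_T\ge\Big(1-\frac9M\Big)\frac\rho2\,\ln\frac T{M^{32}\ln T}.$$
*If $\Psi<M^4\ln T$ on $\mathcal W_M=\{w\in\mathcal W:\min_lw_l\ge\frac1{2M}\}$, then the same bound holds for $\sum_t\delta_t$.*

**Proof** By (2) we may assume $T>M^{32}\ln T$. Put $B=\lceil M^4\ln T\rceil\le T$.

*Large regularizers.* Suppose that $\Psi(v)\ge B$ for some $v\in\mathcal W_M$. Separating $v$ from the convex set $\{\Psi<B\}$ gives a nonconstant vector $b$ with $\langle b,w\rangle\ge\langle b,v\rangle$ on that set. Shift and scale $b$ so that its largest entry is $1$ and its smallest entry is $b_i=0$. Then $\Psi(w)<B$ implies
$$1-w_i\ge\langle b,w\rangle\ge\langle b,v\rangle\ge\frac1{2M}.$$

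Play $\mathbf 1+e_i/M$ in every round. Comparing $w_t$ with $w_1$ shows $\Psi(w_t)\le(t-1)/M$, which is below $B$ for $t\le B$. The regret against $e_i$ is therefore at least $1/(2M(M+1))$ in each of the first $B$ rounds, and it is nonnegative in the others. The total is at least $M\ln T\ge\rho\ln T$. From now on we assume $\Psi<B$ on $\mathcal W_M$.

*Smooth points.* We use the standard device of touching a function by a paraboloid. Let $\Lambda=M^4B$, and let $v^j$ maximize $\Psi(w)-\Lambda\|w-u^j\|_2^2$ over all $w\in\mathcal W$ with $\|w-u^j\|_2\le2M^{-2}$. This ball lies in the relative interior of $\mathcal W_M$, where $\Psi$ is continuous. Comparison with $w=u^j$ gives $\|v^j-u^j\|_2\le M^{-2}$. With $\gamma^j=2\Lambda(v^j-u^j)$, maximality implies
$$\Psi(v^j+y)\le\Psi(v^j)+\langle\gamma^j,y\rangle+\Lambda\|y\|_2^2\qquad\text{for }y\perp\mathbf 1,\ \|y\|_2\le M^{-2}.\tag{5}$$
The function $\Psi$ has a subgradient at $v^j$, and (5) forces it to agree with $\gamma^j$ on $\mathbf 1^\perp$. Hence, after $t$ rounds,
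$$g^j=\gamma^j-\sum_{s\le t}\frac{x_s}{\langle v^j,x_s\rangle}$$
is a subgradient of $\phi_t$ at $v^j$. Write $\operatorname{osc}(g)=\max_lg_l-\min_lg_l$, and note that $\operatorname{osc}(\gamma^j)\le\Lambda$.

*The sequence.* Let $\epsilon=M^{-11}$. All rounds other than probes will use vectors in $[1-\epsilon,1+\epsilon]^d$, and we call these rounds *flat*. Begin with the $d$ flat rounds $\mathbf 1+\epsilon e_l$. They make the objective strictly convex, so there are no further ties.

To *steer to $v^j$*, take the current $g^j$ and play $m=\lceil\operatorname{osc}(g^j)/\epsilon\rceil$ flat rounds with return
$$\mathbf 1+\frac{g^j-\langle v^j,g^j\rangle\mathbf 1}m.$$
This vector has inner product $1$ with $v^j$. So afterwards $g^j$ is a multiple of $\mathbf 1$, and the next iterate is exactly $v^j$.

Let $n_0=M^5\Lambda$ and $n_r=\lceil(1+1/M)n_{r-1}\rceil$. Epoch $r=1,2,\dots$ visits $j=1,\dots,K$ in turn. A visit repeats the following $n_r-n_{r-1}$ times: steer to $v^j$, then play $x^j$. We count the initial $d$ rounds as part of epoch 1, and stop after round $T$.

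*The cost of steering.* We claim that throughout epoch $r$, the total number $N$ of flat rounds so far satisfies
$$N\le M^6n_r/\epsilon=M^{17}n_r,\qquad\text{and hence}\quad\epsilon^2N\le M^{-5}n_r.\tag{6}$$
We use induction over the visits. Round $s$ contributes at most
$$\operatorname{osc}(x_s)\,\Big|\frac1{\langle v^j,x_s\rangle}-\frac1{\langle v^i,x_s\rangle}\Big|$$
to $\operatorname{osc}(g^j-g^i)$. This is at most $2M$ for a probe, because $v^i,v^j\in\mathcal W_M$, and at most $5\epsilon^2$ for a flat round.

Right after a probe at $v^i$ we have $\operatorname{osc}(g^i)\le2M$. So the next visit starts with
$$\operatorname{osc}(g^j)\le2M+2\Lambda+2MKn_r+5\epsilon^2N\le3M^2n_r.$$
The very first visit starts with $\operatorname{osc}(g^1)\le\Lambda+d\epsilon$, which obeys the same bound. Each later steering within a visit starts with $\operatorname{osc}(g^j)\le2M$. A visit therefore uses at most
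$$(3M^2+2M)n_r/\epsilon+n_r\le M^3n_r/\epsilon$$
flat rounds. Since $\sum_{r'\le r}n_{r'}\le(M+1)n_r$, we get $N\le d+K(M+1)M^3n_r/\epsilon$. This proves (6).

*The gain from a probe.* Consider a round $t$ of epoch $r$ in which probe $j$ is played, so that $w_t=v^j$. For $|\theta|\le M^{-4}$ we have $v^j+\theta h^j\ge(1-2/M)u^j$ coordinatewise. Each probe in the list has been played at most $n_r$ times.

Along this segment, the probes contribute at most $(1-2/M)^{-2}n_rS_j$ to the second derivative in $\theta$. The flat rounds contribute at most $5\epsilon^2N$, and the quadratic in (5) contributes $4\Lambda$. By (6) and $S_j\ge a_j^2\ge M^{-2}$, these add up to at most $H=(1+5/M)n_rS_j$. Thus
$$\phi_t(v^j+\theta h^j)\le\phi_t(v^j)-\theta a+\tfrac12H\theta^2,\qquad\text{where } a=\frac{\langle h^j,x^j\rangle}{\langle v^j,x^j\rangle}.$$
We have $a_j/a\in[1-\frac1M,1+\frac1M]$. The choice $\theta=a/H$ is admissible, because $|\theta|\le1/(n_r|a_j|)\le M^{-4}$. It gives
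$$\delta_t\ge\frac{a^2}{2H}\ge\Big(1-\frac7M\Big)\frac{a_j^2}{2n_rS_j}.$$

*Summing up.* As $n_r/n_{r-1}\le1+2/M$, a completed epoch $r$ contributes at least
$$\Big(1-\frac7M\Big)\frac\rho2\cdot\frac{n_r-n_{r-1}}{n_r}\ge\Big(1-\frac9M\Big)\frac\rho2\ln\frac{n_r}{n_{r-1}}$$
to $\sum_t\delta_t$. If round $T$ lies in epoch $r$, then $T\le Kn_r+M^{17}n_r\le M^{18}n_{r-1}$. Sum over the first $r-1$ epochs, use $n_0\le2M^{13}\ln T$, and apply (2). ∎

### 2.3. Bounded Gradients: the Square Is Necessary

For Theorem 1 we want about $G^2$ probes per asset. Each probe should have return of order $1/G$ at its own target and of order $1$ at most other targets. All probes must also have bounded Euclidean norm. We achieve this by giving each probe a binary address whose digits have geometrically decreasing weights.

**Proof of Theorem 1** The assumptions force $d\ge30$ and $G\ge10$. Let $\ell=\lceil2\log_2G\rceil$ and $q=d-2\ell-1\ge d/2$. We use three kinds of assets:

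- $2\ell$ address assets $(i,b)\in\{1,\dots,\ell\}\times\{0,1\}$;
- one reference asset $0$;
- $q$ further assets $p=1,\dots,q$.

Put $\alpha=0.9$, $\kappa=3/G$ and $Z=\sum_{i=1}^\ell\alpha^i\le9$. For each $\sigma\in\{0,1\}^\ell$ and each $p$, the design contains the triple
$$x^{\sigma,p}=\kappa\mathbf 1+\frac12e_p+\frac12\sum_{i=1}^\ell\alpha^ie_{(i,\sigma_i)},\qquad u^\sigma=\frac\kappa d\mathbf 1+\frac{1-\kappa}Z\sum_{i=1}^\ell\alpha^ie_{(i,1-\sigma_i)},\qquad h^p=e_p-e_0.$$
Lemma 6 applies with $M=\lceil G^4\rceil$.

We first check the gradients. For every $w\in\mathcal W$,
$$\frac{\|x^{\sigma,p}\|_2}{\langle w,x^{\sigma,p}\rangle}\le\frac{\kappa\sqrt d+\frac12(1-\alpha^2)^{-1/2}}\kappa\le\sqrt d+0.4\,G\le G.$$
The remaining vectors in Lemma 6 give gradients of norm at most $2\sqrt d\le G$.

Next we bound the value. We have $\langle u^\sigma,x^{\sigma,p}\rangle\le2\kappa$. There are $2^{\ell-i}$ addresses $\tau$ that first differ from $\sigma$ in position $i$, and each of them has $\langle u^\sigma,x^{\tau,p}\rangle\ge\alpha^{2i}/36$. Also, $\langle h^p,x^{\tau,p'}\rangle$ equals $1/2$ if $p'=p$ and $0$ otherwise. So the reciprocal of each summand of $\rho$ is
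$$\sum_\tau\frac{\langle u^\sigma,x^{\sigma,p}\rangle^2}{\langle u^\sigma,x^{\tau,p}\rangle^2}\le1+(72\kappa)^2\,2^\ell\sum_{i\ge1}(2\alpha^4)^{-i}=O(1),$$
because $\kappa^22^\ell\le18$ and $2\alpha^4>1$. There are $q2^\ell\ge G^2d/2$ summands, so $\rho=\Omega(G^2d)$. For $T\ge M^{128}$, the logarithm in Lemma 6 is at least $\frac14\ln T$. ∎

### 2.4. Bounded Returns: the Leading Constant

**Proof of Theorem 2(a)** Let $y_t$ be the projection of $x_t$ onto the $(d-1)$-dimensional space $\mathbf 1^\perp$. Then $\|y_t\|_2^2\le d/4\le d-1$. On this space,
$$\nabla^2\phi_t(w_t)\succeq\lambda I+\sum_{s\le t}y_sy_s^\top,$$
because all $\langle w_t,x_s\rangle$ and all $w_{t,i}$ are at most $1$. Since $\langle w_t,x_t\rangle\ge1/G$, applying (4) to any set $S$ of rounds gives
$$\sum_{t\in S}\nu_t^2\le G^2(d-1)\ln(1+|S|/\lambda).$$
In particular, the $n$-th largest $\nu_t^2$ is at most $G^2d\ln(1+n/\lambda)/n$. So $\sum_t\nu_t^3$ is bounded independently of $T$. Now take $S=\{1,\dots,T\}$ and apply Lemma 5. ∎

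**Proof of Theorem 2(b)** Let $\zeta=\eta/7$, $b=\lceil4^{1/\zeta}\rceil$ and $\ell=\lceil\log_2(G^2/\zeta)\rceil$. We arrange the assets as before, but take addresses $\sigma\in\{1,\dots,b\}^\ell$. A suitable $C_\eta$ ensures that $q=d-b\ell-1\ge(1-\zeta)(d-1)$.

Let $x^{\sigma,p}$ equal $1/G$ on asset $p$ and on the $\ell$ assets $(i,\sigma_i)$, and $1$ elsewhere. Let $u^\sigma$ be uniform on the assets $(i,\sigma_i)$, and let $h^p=e_p-e_0$.

Then $\langle u^\sigma,x^{\sigma,p}\rangle=1/G$. In general, $\langle u^\sigma,x^{\tau,p}\rangle$ is at least $1/G$, and at least the fraction of positions in which $\sigma$ and $\tau$ differ. For uniformly random $\tau$, this fraction is below $1-\zeta$ with probability at most $2^\ell b^{-\zeta\ell}\le\zeta/G^2$. By symmetry,
$$\rho=\frac{qG^2}{\mathbb E_\tau\big[\langle u^\sigma,x^{\tau,p}\rangle^{-2}\big]}\ge\frac{qG^2}{(1-\zeta)^{-2}+\zeta}\ge(1-4\zeta)G^2(d-1).$$
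The value is continuous in the targets. We can therefore move them into the relative interior of $\mathcal W$ while keeping $\rho\ge(1-5\zeta)G^2(d-1)$.

Apply Lemma 6 with $M$ so large that $9/M\le\zeta$ and $\frac{M+1}{M-1}\le G$. After rescaling, all returns lie in $[1/G,1]^d$. The first claim follows for large $T$.

For the log barrier, run this construction with horizon $T'=\lfloor T(G-1)/(4G^2)\rfloor$. For large $T$, the last part of Lemma 6 gives the same bound for $\sum_{t\le T'}\delta_t$. In the remaining rounds play $(1,1/G,\dots,1/G)$, now numbering the assets $1,\dots,d$. Optimality of $w=w_{T+1}$ gives, for each $i\ge2$,
$$\frac\lambda{w_i}-\frac\lambda{w_1}=\sum_{s=1}^T\frac{x_{s,1}-x_{s,i}}{\langle w,x_s\rangle}\ge(T-T')\Big(1-\frac1G\Big)-T'G\ge\frac T2\Big(1-\frac1G\Big).$$
Hence $\Psi(w_{T+1})\ge\lambda(d-1)\ln T-O(1)$, and (2) adds this to the regret. ∎

### 2.5. Finitely Many Return Vectors

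The steering vectors in Lemma 6 do not come from a fixed finite set, so Theorem 3 needs a different construction. Its sequence consists of long runs of identical returns.

**Proof of Theorem 3** *Upper bound.* By Lemma 5, the first occurrences of the $k$ vectors contribute $O(1)$ to $\sum_t\delta_t$. Suppose that $x_t$ has occurred $n\ge1$ times before round $t$, and let $m=t-1+\lambda d$. In the notation of (3),
$$\phi_t(w_t)-\phi_t(w)=\sum_{s\le t}\ln r_s+\lambda\sum_i\ln r_i'\le(n+1)\ln r_t+(m-n)\ln\frac{m-nr_t}{m-n}.$$
Here we applied Jensen's inequality and (3) to all terms other than the $n+1$ copies of $x_t$. The right-hand side is largest at $r_t=\frac{(n+1)m}{n(m+1)}$, so
$$\delta_t\le(n+1)\ln\Big(1+\frac1n\Big)-(m+1)\ln\Big(1+\frac1m\Big)=\frac1{2n}-\frac1{2m}+O(n^{-2}).$$
Summing gives $\sum_t\delta_t\le\frac k2\ln T-\frac12\ln T+O(1)$. Now apply Lemma 5.

*Lower bound.* Choose integers $A\ge10k$ and $Q>4A$. The market consists of $x^0=e_1$ and
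$$x^j=(c_j,\,1+c_j,\dots,1+c_j),\qquad c_j=AQ^{j-k-1},\quad j=1,\dots,k-1.$$
Let $n_j$ count the past occurrences of $x^j$. Cycle $r=0,1,\dots$ first plays $x^0$ until $n_0=Q^{r+k+1}$. Then, for $j=1,\dots,k-1$ in this order, it plays $x^j$ until $n_j=Q^{r+j+1}$.

By symmetry, FTRL gives equal weight to assets $2,\dots,d$. Call their total weight $z$, and set $n_k=\lambda(d-1)$ and $c_k=0$. Up to a constant, the objective is
$$-(n_0+\lambda)\ln(1-z)-\sum_{i=1}^kn_i\ln(z+c_i).$$
Its minimizer satisfies
$$\sum_{i=1}^ks_i=1,\qquad\text{where}\quad s_i=\frac{n_i}{F(z+c_i)},\quad F=\frac{n_0+\lambda}{1-z}.\tag{7}$$

Consider a cycle $r\ge1$ with $Q^r\ge\lambda d$. Take a round in which $x^j$, $j\ge1$, is played while
$$n_j\ge4AQ^{r+j}=4c_jn_0.$$
By (7), $z\le\sum_{i\ge1}n_i/n_0\le2/Q$, and so $n_0\le F\le2n_0$. From $s_j\le1$ we then get $z\ge n_j/F-c_j\ge c_j$.

All shares other than $s_j$ are small:

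- If $j<i<k$, then $n_i=c_in_0/A$, so $s_i\le1/A$.
- If $1\le i<j$ or $i=k$, then $n_i\le Q^{r+j}\le zn_0/A$, so again $s_i\le1/A$.

Thus $s_j\ge1/2$, and the curvature $D=n_j/(z+c_j)^2$ due to $x^j$ is at least $F/(4z)$.

Let $\theta=(z+c_j)/n_j\le z$. On $[z,z+\theta]$, the second derivative of $\phi_t$ is at most
$$\Big(1+\frac1{n_j}\Big)D+\frac{k-1}A\cdot\frac Fz+2F\le\Big(1+\frac{5k}A\Big)D,$$
where we used $2F\le F/(Az)$. The first derivative at $z$ is $-1/(z+c_j)$. Moving from $z$ to $z+\theta$ shows that
$$\delta_t\ge\frac1{n_j}-\frac{1+5k/A}{2n_j}=\frac{1-5k/A}{2n_j}.$$
Each such cycle therefore contributes at least $\frac{k-1}2(1-\frac{5k}A)\ln\frac Q{4A}$ to $\sum_t\delta_t$.

Given $T$, run all cycles $r$ with $4Q^{r+k+2}\le T$. There are $\ln T/\ln Q-O(1)$ of them. Fill the remaining rounds with $x^0$. At the end, $F\ge T/2$ and $\sum_{j=1}^{k-1}n_j/c_j\le T/4$, so (7) gives $\lambda(d-1)/z\ge T/4$. Hence $\Psi(w_{T+1})\ge\lambda(d-1)\ln T-O(1)$. By (2),
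$$\mathrm{Regret}_T\ge\Big[\frac{k-1}2\Big(1-\frac{5k}A\Big)\Big(1-\frac{\ln(4A)}{\ln Q}\Big)+\lambda(d-1)\Big]\ln T-O(1).$$
It remains to take $A$ large, and then $Q$ large. ∎

### 2.6. Few Assets and Very Large Gradients

When $d$ is much smaller than $\ln G$, there is no room for $G^2$ addresses. The regret is then governed by the number of scales that the portfolio weights can occupy.

**Proof of Theorem 4** *Upper bound.* We adapt the covering argument of Van Erven et al. (2020, Section 2.4). In round $t$, round each $\max\{w_{t,l},1/(dG)\}$ up to the nearest number $\xi_l\in\{1,e^{-d},e^{-2d},\dots\}$. The largest weight is rounded to $1$, so at most $d(2+\ln G/d)^{d-1}$ vectors $\xi$ occur. We have $w_t\le\xi$ coordinatewise, and
$$\langle\xi,x_t\rangle\le e^d\big(\langle w_t,x_t\rangle+1/G\big)\le2e^d\langle w_t,x_t\rangle.$$

Consider only the rounds with a given $\xi$. Put $y_s=\xi\circ x_s/\langle\xi,x_s\rangle$, where $\circ$ is the coordinatewise product, so that $\|y_s\|_2\le1$. For $h=\xi\circ h'$,
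$$h^\top\nabla^2\phi_t(w_t)h\ge\|h'\|_2^2+\sum_{s\le t}\langle h',y_s\rangle^2,\qquad|\langle h,\nabla f_t(w_t)\rangle|\le2e^d|\langle h',y_t\rangle|.$$
By (4), these rounds contribute at most $4e^{2d}d\ln(1+T)$ to $\sum_t\nu_t^2$. Sum over $\xi$, use $\ln G/d\ge\ln2$, and apply Lemma 5 with $\nu_t^3\le\nu_t^2$.

*Lower bound.* Let $L=\lfloor\log_2G/d\rfloor\ge1$. For $\beta\in\{0\}\times\{1,\dots,L\}^{d-1}$, put
$$x^\beta_l=2^{-d\beta_l},\qquad u^\beta_l\propto2^{d\beta_l},\qquad h=e_1-e_2.$$
Include this triple $\pi_\beta=4^{(d-1)L-\sum_l\beta_l}$ times in the design. Then $K\le G^2$, $u_l^\beta\ge1/(dG)$ and $\langle h,x^\beta\rangle\in[3/4,1]$. So Lemma 6 applies with $M=\lceil G^4\rceil$, and after rescaling all returns lie in $[1/G,1]^d$.

Fix an index $\alpha$ and write $z=\alpha-\beta$. Then
$$\frac{\pi_\beta}{\pi_\alpha}=4^{\sum_lz_l},\qquad\frac{\langle u^\alpha,x^\alpha\rangle}{\langle u^\alpha,x^\beta\rangle}\le d\,2^{-d\max_lz_l}.$$
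The copies of $\alpha$ therefore contribute to $\rho$ at least the reciprocal of
$$2d^2\sum_\beta4^{-\sum_l(\max_iz_i-z_l)}\le2d^2(4/3)^d.$$
The last inequality holds because the nonnegative integers $\max_iz_i-z_l$ determine $z$, given that $z_1=0$. Thus $\rho\ge L^{d-1}/(2d^2(4/3)^d)$. Since $L\ge\log_2G/(2d)$, Lemma 6 gives the claim for $T\ge M^{128}$. ∎
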